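\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{remark}[theorem]{\textbf{Remark}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{The Sample Complexity of Data-driven AC Power Flow Models under a Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven models predict the AC branch flows of a grid from its injections, but their need for data on large grids is known mainly from experiments. This paper determines the worst-case need, up to a constant in the exponent, for $n$-bus grids whose power flow Jacobian keeps a fixed stability margin within the operating limits. The topology and the distribution of secure operating points are arbitrary. The error is an impedance-weighted average over branches, relative to the range of flows needed to serve the injections. We prove that $(\log n)^{O(\log(1/\epsilon))}$ snapshots give error $\epsilon$, using a penalized ReLU regression that receives no network data. We also prove that $(\log n)^{\Omega(\log(1/\epsilon))}$ snapshots are necessary for large $n$ and all small $\epsilon\ge\exp(-(\log n)^{1/6})$, even for lossless grids with known topology and noiseless meters. In this range, the best worst-case error from $m$ snapshots is $m^{-\Theta(1/\log\log n)}$. The results concern the amount of data, and we do not claim an efficient training algorithm.
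\end{abstract}

\section{Introduction}
Regression models are a common replacement for the power flow equations when network data are missing or repeated solutions are too slow~\cite{liu2018,conrad}. Liu, Xu, Botterud, Zhang, and Kang~\cite{source} raised two questions about such models. The first is how many training snapshots guarantee a given error. The second is how many of them physical knowledge can save. Their approach is to evaluate a Rademacher complexity bound numerically, for one hypothesis class on one test system. It does not tell how the answer grows with the grid, or with a hypothesis class rich enough to follow the nonlinear AC flows to any accuracy.

Later work has studied this growth experimentally. Power laws in the training size have been fitted for optimal power flow surrogates~\cite{liu2026,li2026}, with exponents of about $0.62$ for the DC problem and $0.39$ for the AC problem on the 118-bus system~\cite{liu2026}. The available theory addresses neighboring questions, such as the approximation error of neural networks~\cite{pan} and the verification of a trained network against a known grid model~\cite{chevalier}. Exact identification of a completely unknown $n$-bus grid takes $n-1$ snapshots~\cite{rin}. The generalization bound of~\cite{fung} for implicitly defined models grows with the number of parameters. We are not aware of a sample bound for the nonlinear AC solution map that is subpolynomial in $n$ for arbitrary topologies, or of a matching lower bound.

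We prove both for grids with a fixed stability margin. The error is averaged over branches and normalized as in Section~\ref{sec_error}. There are three contributions:
\begin{enumerate}
\item Error $\epsilon$ is attained from $(\log n)^{O(\log(1/\epsilon))}$ snapshots. The grid may have losses, PV buses, and PQ buses. Each branch flow is fitted separately, without the topology or the line parameters.
\item This rate is optimal up to the constant in the exponent, for large $n$ and small $\epsilon\ge\exp(-(\log n)^{1/6})$. Hence no learner has a worst-case error bound $(\log n)^{A}m^{-\alpha}$ with fixed $A$ and $\alpha>0$, although DC flows do admit such a bound.
\item We separate two kinds of physical knowledge. The graph structure in Kirchhoff's laws reduces the need for data from at least linear to polylogarithmic in $n$ at fixed error. Knowing the particular graph can change only the constant in the worst-case exponent.
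\end{enumerate}

The upper bound builds on several known ideas. Monotonicity of the power flow equations was studied in~\cite{dvijotham}. Unrolling a preconditioned iteration to bound a Barron-type norm was used for elliptic equations in~\cite{chenlulu,marwah}, where each step costs a power of the input dimension. Norm-based Rademacher bounds go back to~\cite{bartlett,neyshabur}. Our observation is that on a grid each step costs only a power of $\log n$, because of the localization theorem of Schild, Rao, and Srivastava~\cite{srs}. The lower bound shows that this cost is really paid at every step. It uses ordinary lines to imitate ideal multi-winding transformers, which then decode an address by a Hadamard transform, as in the Bernstein--Vazirani algorithm~\cite{bv}.

Section~\ref{sec_prelim} gives the model and states the problem. Section~\ref{sec_bound} presents the main theorem and proves its upper bound. Section~\ref{sec_lower} constructs the grids that attain it. Section~\ref{sec_value} discusses physical knowledge, and Section~\ref{sec_conclusion} concludes. The supporting proofs are in the Appendices.

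\section{Preliminaries and Problem Statement}\label{sec_prelim}
\subsection{AC Power Flow Model}
Consider a connected grid with a slack bus and any number of PV and PQ buses. Write the voltages as $V_i=e^{\nu_i+\ii\theta_i}$. Branch $e=(i,j)$ has admittance $g_e+\ii b_e$ of modulus $c_e>0$, and parallel branches are allowed. As in~\cite{source}, the branch flow is
\begin{equation}\label{eq_flow}
P_{ij}+\ii Q_{ij}=(g_e-\ii b_e)\big(|V_i|^2-V_i\overline{V_j}\big).
\end{equation}
Fix a solved base case. An input $x\in[-1,1]^p$ changes the specified active and reactive injections by $Mx$, where $M\neq0$ is a matrix. For example, $x$ may list all injections, each scaled to its range. Let $z$ collect the resulting changes $\Delta\theta_i$ at non-slack buses and $\Delta\nu_i$ at PQ buses. All other $\Delta\theta_i$ and $\Delta\nu_i$ are zero.

Each branch has a limit $\gamma_e\in(0,4]$. In the base case, $|\theta_i-\theta_j|\le\gamma_e$, $|\nu_i-\nu_j|\le\gamma_e$, and all $|\nu_i|\le1$. Define the linear map $W$ by
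\begin{equation}\label{eq_W}
\begin{aligned}
(Wz)_e=\Big(&\Delta\theta_i-\Delta\theta_j,\ \Delta\nu_i-\Delta\nu_j,\\
&\gamma_e\Delta\nu_j,\ \frac{\gamma_eg_e}{c_e}\Delta\theta_j\Big).
\end{aligned}
\end{equation}
Let $\Phi_e$ be the change from the base case of the vector
\begin{equation}\label{eq_Phi}
\Big(\frac{P_{ij}}{c_e},\ \frac{Q_{ij}}{c_e},\ -\frac{b_e|V_i-V_j|^2}{c_e\gamma_e},\ \frac{|V_i-V_j|^2}{\gamma_e}\Big).
\end{equation}
This change is determined by the first three entries of $(Wz)_e$. We regard it as a map $\Phi_e:\R^4\to\R^4$ with $\Phi_e(0)=0$. The flows into the two ends of a branch sum to $(g_e-\ii b_e)|V_i-V_j|^2$. The AC power flow equations are therefore exactly
\begin{equation}\label{eq_pf}
W^T\bC\,\Phi(Wz)=Mx.
\end{equation}
Here $\Phi$ acts branch by branch, and $\bC$ multiplies block $e$ by $c_e$. The rows of $\Delta\theta_i$ and $\Delta\nu_i$ are the active and reactive balances at bus $i$. We write $\langle w,w'\rangle_c=\sum_ec_e\,w_e\cdot w'_e$ and $\|w\|_c^2=\langle w,w\rangle_c$.

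\subsection{Physical Knowledge}
The operating limits of branch $e$ form a set $\cK_e=J_1\times J_2\times J_3\times\R$, where each $J_k\subseteq[-\gamma_e,\gamma_e]$ is a closed interval containing zero. An input is \emph{secure} if \eqref{eq_pf} has a solution with $(Wz)_e\in\cK_e$ for all $e$.

\begin{definition}[Stability margin]
The grid has margin $\kappa>0$ if, for every choice of points $\xi_e\in\cK_e$ and every $w$ in the range of $W$,
\begin{equation}\label{eq_margin}
\sum_ec_e\,w_e\cdot D\Phi_e(\xi_e)w_e\ \ge\ \kappa\|w\|_c^2 .
\end{equation}
\end{definition}

In words, the Jacobian stays positive definite as each branch moves independently within its limits. This makes the secure solution unique.

\begin{remark}[When the margin holds]\label{rem_margin}
Suppose the lines are lossless and inductive and all voltage magnitudes are fixed. Then \eqref{eq_margin} holds whenever $|V_iV_j|\cos(\theta_i-\theta_j)\ge\kappa$ within the limits, for every size and topology.

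For general grids, suppose $-b_e\ge\kappa_0c_e$ for all $e$. At $V_i=V_j$, the leading $2\times2$ block of $D\Phi_e$ has symmetric part $-(b_e/c_e)e^{2\nu_j}I$. Within the limits the block differs from this by $O(\gamma_e)$, and the other entries are $O(1)$ by \textbf{Lemma~\ref{lem_branch}}. So there is an absolute $c_0>0$ such that the margin is $\Omega(\kappa_0)$ under two conditions: all $\gamma_e\le c_0\kappa_0$, and the last two entries in \eqref{eq_W} never carry more than a fraction $(c_0\kappa_0)^2$ of $\|Wz\|_c^2$. The second condition restricts the losses and the distance to voltage support. For such grids a fixed margin is a real assumption, and it can fail as the grid grows.
\end{remark}

\subsection{Generalization Error}\label{sec_error}
Let $f_e(x)$ be the change of $P_{ij}$ from the base case at a secure input $x$. Our upper bounds hold for $Q_{ij}$ with the same proof. We compare errors with the range of flows that the injections require.

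\begin{definition}[Flow scale]
A \emph{routing} is a linear map $x\mapsto r(x)$ with $W^T\bC\,r(x)=Mx$. The flow scale is
\begin{equation}
\cE=\min_{r}\ \sum_ec_e\sum_{k=1}^4\ \max_{x\in[-1,1]^p}r_{e,k}(x)^2 .
\end{equation}
\end{definition}

In a lossless grid with fixed magnitudes, the DC flows divided by $c_e$ form a routing. Then $\cE\le\sum_eF_e^2/c_e$, where $F_e$ is the largest change of the DC flow on branch $e$ over the input box.

\begin{definition}[Generalization error]
Let $x$ follow a distribution on secure inputs. The errors of a model $h=(h_e)$ are given by
\begin{align}
\err_1(h)^2&=\frac1{\cE}\sum_e\frac{\big(\E|h_e(x)-f_e(x)|\big)^2}{c_e},\\
\err_2(h)^2&=\frac1{\cE}\sum_e\frac{\E\big(h_e(x)-f_e(x)\big)^2}{c_e}.
\end{align}
\end{definition}

The first aggregates the absolute loss used in~\cite{source}, and the second aggregates the squared loss. Clearly $\err_1\le\err_2$.

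\subsection{Problem Statement}
An \emph{instance} consists of a grid with its base case and limits, a matrix $M$, a distribution on secure inputs, and meter readings $y_e$. We assume $\E[y_e\mid x]=f_e(x)$ and $\sum_e\E(y_e-f_e(x))^2/c_e\le\cE$. The noise need not be bounded. A learner receives $m$ independent snapshots $(x,(y_e)_e)$ and returns a model.

\begin{definition}[Sample complexity]
For $q\in\{1,2\}$, let $m_q(n,\kappa,\epsilon)$ be the least $m$ for which some learner attains $\err_q\le\epsilon$ with probability at least $0.9$ on every instance with at most $n$ buses, at most $n^2$ inputs, and margin $\kappa$.
\end{definition}

\section{The Sample Complexity Bound}\label{sec_bound}
This section states the main result, describes the learner, and proves the upper bound by an iteration.

\subsection{Theoretical Result}
\begin{theorem}[Sample complexity of AC power flow]\label{thm_main}
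There are absolute constants $c_1,\epsilon_0,n_0>0$ and, for each $\kappa\in(0,1/2]$, a constant $C_\kappa$ with the following property. If $n\ge n_0$ and $\exp(-(\log n)^{1/6})\le\epsilon\le\epsilon_0$, then
\begin{equation}\label{eq_main}
(\log n)^{c_1\log\frac1\epsilon}\le m_1\le m_2\le(\log n)^{C_\kappa\log\frac1\epsilon}.
\end{equation}
The upper bound holds for all $\epsilon\le1/2$. The lower bound holds for lossless grids with unit voltage magnitudes, even if the learner knows the topology and each snapshot contains all flows and voltages without noise. For $m_2$ it holds when the learner also knows $M$.
\end{theorem}

Equivalently, for $n$ large and $(\log n)^{O(1)}\le m\le\exp((\log n)^{1/6})$, the best worst-case error is $m^{-\Theta(1/\log\log n)}$, with constants depending on $\kappa$. At a fixed error, the need for data grows only polylogarithmically with the grid. The exponent of the worst-case learning curve nevertheless tends to zero.

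\subsection{The Learner}
Let $\cB_0$ be the absolutely convex hull of the functions $1,x_1,\dots,x_p$ on $[-1,1]^p$. Let $\cB_{L+1}$ be the uniformly closed absolutely convex hull of $\cB_L\cup\{\max(h,0):h\in\cB_L\}$. Put
\begin{equation}
\|h\|_L=\inf\{s>0:h\in s\cB_L\}.
\end{equation}
This is an $\ell_1$ path norm for ReLU networks with $L$ hidden layers and unlimited width~\cite{neyshabur}. Functions in $\cB_L$ are bounded by one and are $1$-Lipschitz in the maximum norm, so $\cB_L$ is compact. For each branch, the learner returns
\begin{equation}\label{eq_learner}
\hat h_e\in\arg\min_h\ \frac1m\sum_{s=1}^m\big(h(x^s)-y_e^s\big)^2+2\lambda\|h\|_L^2 .
\end{equation}

\begin{lemma}[Estimation]\label{lem_est}
Let $\delta\in(0,1)$ and $\lambda=C_0\delta^{-1}3^L\sqrt{\log(2p+2)/m}$, where $C_0$ is a large absolute constant. With probability at least $1-\delta$, every model $h$ satisfies
\begin{equation}
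\err_2(\hat h)^2\le\err_2(h)^2+\frac{\lambda}{\cE}\sum_e\frac{4\|h_e\|_L^2+2\E y_e^2}{c_e}.
\end{equation}
\end{lemma}

The proof is a Rademacher complexity argument and is given in Appendix~\ref{app_upper}. It remains to find an accurate model of small norm.

Let $\Pi=W(W^T\bC W)^{-1}W^T\bC$. This is the orthogonal projection onto the range of $W$ for $\langle\cdot,\cdot\rangle_c$. Let $\Lambda\ge1$ be the spectral norm of the \emph{entrywise absolute value} of $\bC^{1/2}\Pi\bC^{-1/2}$. We use the following published result.

\begin{theorem}[Localization {\cite[Theorem 1.5]{srs}}]\label{thm_srs}
Let a graph on $N$ vertices have signed incidence matrix $\mathbf B$ and a diagonal matrix $\mathbf G$ of nonnegative edge weights. The entrywise absolute value of $\mathbf G^{1/2}\mathbf B(\mathbf B^T\mathbf G\mathbf B)^+\mathbf B^T\mathbf G^{1/2}$ has spectral norm $O(\log^2N)$.
\end{theorem}

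By \eqref{eq_W}, each row of $\bC^{1/2}W$ is a multiple of one coordinate of $z$ or of a difference of two coordinates. These rows are the weighted edges of a graph whose vertices are the coordinates of $z$ and one ground vertex. Merging parallel edges does not change the norm in question. Hence
\begin{equation}\label{eq_Lambda}
\Lambda=O(\log^2n).
\end{equation}
The localization bound has since been improved to $O(\log N)$~\cite{gns}, which affects only $C_\kappa$.

\subsection{Iteration Strategy}
We approximate the AC solution by a fixed-point iteration. The iteration appears only in the proof, and the learner never runs it. Its iterates may violate the operating limits, so we clip them. Let $\pi_e$ be the Euclidean projection onto $\cK_e$.

\begin{lemma}[Branch functions]\label{lem_branch}
There is an absolute constant $K\ge1$ such that $\|D\Phi_e\|\le K$ on $\cK_e$. Moreover, for any functions $w=(w_1,\dots,w_4)$ of $x$, every entry of $\pi_ew$ and of $\Phi_e(\pi_ew)$ has $\|\cdot\|_{L+2}$ at most $K\sum_k\|w_k\|_L$.
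\end{lemma}

The proof is in Appendix~\ref{app_upper}. In the rest of this section, $C$ denotes constants that depend only on $\kappa$.

\begin{proposition}[Approximation]\label{prop_approx}
For every integer $T\ge1$ there is a model $h$ such that, at every secure input,
\begin{gather}
\sum_e(h_e(x)-f_e(x))^2/c_e\le Ce^{-T/C}\cE,\label{eq_acc}\\
\sum_e\|h_e\|_{2T+2}^2/c_e\le(C\Lambda)^{2T}\cE.\label{eq_norm}
\end{gather}
Also $\sum_ef_e(x)^2/c_e\le C\cE$.
\end{proposition}

\begin{proof}
Let $r$ be a routing that attains $\cE$. Put $\mu=K^2/(2\kappa)$ and
\[
\Psi(w)=\Phi(\pi w)+\mu(w-\pi w).
\]
This map has Lipschitz constant at most $K'=K+\mu$. With $\eta=\kappa/(2K'^2)$, define functions of $x$ by
\begin{equation}\label{eq_iter}
w^0=0,\qquad w^{s+1}=w^s-\eta\,\Pi\big(\Psi(w^s)-r(x)\big).
\end{equation}
All iterates lie in the range of $W$.

\emph{Convergence.} Fix a secure $x$ and let $w^*=Wz$ be its solution. By \eqref{eq_pf}, $\Pi(\Psi(w^*)-r(x))=0$. Integrating \eqref{eq_margin} from $0$ to $w^*$ gives
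\[
\kappa\|w^*\|_c^2\le\langle\Phi(w^*),w^*\rangle_c=\langle r(x),w^*\rangle_c .
\]
Thus $\|w^*\|_c\le\sqrt{\cE}/\kappa$. Since $f_e=c_e\Phi_{e,1}(w_e^*)$, this proves the last claim.

For $w$ in the range of $W$, put $u=w-w^*$ and $v=w-\pi w$. Then $\Psi(w)-\Psi(w^*)=J(u-v)+\mu v$, where $J$ is the average of $D\Phi$ on the segment from $w^*$ to $\pi w$. This segment is within the limits, so $\langle Ju,u\rangle_c\ge\kappa\|u\|_c^2$. Because $\pi$ projects onto a convex set containing $w^*$, we have $\langle v,u\rangle_c\ge\|v\|_c^2$. Therefore
\begin{align*}
\langle\Psi(w)-\Psi(w^*),u\rangle_c
&\ge\kappa\|u\|_c^2-K\|u\|_c\|v\|_c+\mu\|v\|_c^2\\
&\ge\tfrac\kappa2\|u\|_c^2 .
\end{align*}
Each step of \eqref{eq_iter} thus multiplies $\|w^s-w^*\|_c^2$ by at most $1-\eta\kappa+\eta^2K'^2=1-\eta\kappa/2$. The model $h_e=c_e\Phi_{e,1}(\pi_ew_e^T)$ then satisfies \eqref{eq_acc}.

\emph{Norm.} Let $N_L(w)^2=\sum_ec_e\sum_k\|w_{e,k}\|_L^2$. For a linear function, $\|\cdot\|_0$ equals its maximum on the box, so $N_0(r)=\sqrt\cE$. The triangle inequality, applied entry by entry, gives $N_L(\Pi w)\le\Lambda N_L(w)$. \textbf{Lemma~\ref{lem_branch}} gives $N_{L+2}(\Psi(w))\le CN_L(w)$. Hence
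\[
N_{2s+2}(w^{s+1})\le C\Lambda\big(N_{2s}(w^s)+\sqrt\cE\big).
\]
Induction and one more use of \textbf{Lemma~\ref{lem_branch}} prove \eqref{eq_norm}.
\end{proof}

\begin{proof}[Proof of the upper bound in \textbf{Theorem~\ref{thm_main}}]
Take $L=2T+2$. By \textbf{Lemma~\ref{lem_est}} and \textbf{Proposition~\ref{prop_approx}}, with probability at least $1-\delta$,
\begin{equation}
\err_2(\hat h)^2\le Ce^{-T/C}+\frac{(C\Lambda)^{2T}}{\delta}\sqrt{\frac{\log(2p+2)}m}.
\end{equation}
Choose $T$ to be a large multiple of $\log(1/\epsilon)$. The right side is at most $\epsilon^2$ once
\begin{equation}\label{eq_instance}
m\ge\delta^{-2}\log(2p+2)\,(2\Lambda)^{C\log(1/\epsilon)}.
\end{equation}
Now use \eqref{eq_Lambda}, $p\le n^2$, and $\delta=0.1$.
\end{proof}

\section{Grids That Attain the Bound}\label{sec_lower}
We build a grid that steers power into one of $D^d$ regions according to an address encoded in its injections. It has $d$ stages of $D$-way switches, and each stage loses only a constant factor of the signal. We first allow ideal transformers and then replace them by ordinary lines. The replacement takes exponentially many buses in $D$, which permits $D$ to be a power of $\log n$. All constants in this section are absolute.

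\subsection{Problem Formulation}
\begin{definition}[Ideal network]
An ideal network has a finite rooted tree and a finite index set $I_v$ at each node $v$. These satisfy $I_{v^-}\subseteq I_v$, where $v^-$ is the parent of $v$. Each node has a list of \emph{lines} $(c,\omega)$, with admittance $c>0$ and turns vector $\omega\in\mathbb Z^{I_v}\setminus\{0\}$. A \emph{state} is a family $k=(k^v)$ with $k^v\in\R^{I_v}$. Its energy is
\begin{equation}\label{eq_H}
H(k)=\sum_v\Big[\tfrac12|k^v-k^{v^-}|^2-\sum_{(c,\omega)\text{ at }v}c\cos(\omega\cdot k^v)\Big].
\end{equation}
Here $k^{v^-}$ is padded with zeros, and it is zero when $v$ is the root. A line has \emph{angle} $\omega\cdot k^v$ and \emph{flow} $c\sin(\omega\cdot k^v)$. A state is \emph{balanced} by real \emph{drives} $\phi$, one for each line, if
\begin{equation}\label{eq_balance}
\frac{\partial H}{\partial k^v}=\sum_{(c,\omega)\text{ at }v}c\,\phi\,\omega\quad\text{for all }v.
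\end{equation}
\end{definition}

The network has \emph{size} at most $B\ge2$ if the numbers of nodes and lines, and all $|I_v|$, $c$, and $\|\omega\|_1$, are at most $B$. A balanced state is then \emph{admissible} if all $\|k^v\|_1$ and $|\phi|$ are at most $B$ and all angles lie in $[-1,1]$.

\subsection{A Switching Network}
Let $\Gamma$ be a vector space over $\mathbb F_2$ with $D\ge2$ elements, and let $\chi_j(i)=(-1)^{i\cdot j}$ be its characters. An \emph{address} is an element $a=(a_1,\dots,a_d)$ of $\Gamma^d$. Put $a_{d+1}=0$ and $t=1/4$.

\begin{proposition}[Switching]\label{prop_switch}
For any $d\ge1$ and any signs $\sigma=(\sigma_a)_{a\in\Gamma^d}$, there is an ideal network of size at most $D^{Cd}$ with all $|I_v|\le(d+2)^2D^2$. It has an admissible state $k(a)$ for each address, and the following hold.
\begin{enumerate}
\item The drives vanish except on \emph{input lines} $(s,l)$, where $1\le s\le d+1$ and $l\in\Gamma$. There $\phi=\phi_0\chi_{a_s}(l)$ for a constant $\phi_0>0$. The input admittances sum to at most $D$.
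\item Each address $a$ has $D$ \emph{leaf lines}, whose angle is $t$ in $k(a)$ and zero in the other states.
\item There are $D$ \emph{output lines}, whose angle in $k(a)$ is $\sigma_at$. Leaf and output admittances are at least $C^{-d}$ and do not depend on $\sigma$.
\item The tree, the index sets, and the turns vectors do not depend on $\sigma$. The state $k(a)$ and all its flows depend on $\sigma$ only through $\sigma_a$.
\end{enumerate}
\end{proposition}

The construction is in Appendix~\ref{app_switch}. The sine law multiplies signs, and a transformer with Hadamard turns concentrates the products on one of $D$ outputs.

\subsection{Removing the Transformers}
\begin{lemma}[Lifting]\label{lem_lift}
Take an ideal network of size at most $B$ and an integer $U\ge B^{C}$, with $C$ a large constant. There is a lossless grid with unit voltage magnitudes and at most $U^{O(\max_v|I_v|)}$ buses in which each line $(c,\omega)$ becomes a \emph{bundle} of branches with total admittance in $[c/2,c]$. For every admissible state there are bus angles such that:
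\begin{enumerate}
\item each branch in a bundle has the angle of its line, and every other branch has an angle difference in $[-1,1]$;
\item the bus injections equal $W^T\bC(\phi+r')$ with $\|r'\|_c\le1/U$, where $\phi$ equals the drive of each line on its bundle and is zero elsewhere.
\end{enumerate}
The bus angles are determined by the state. The numbers $c$ enter the grid only as common factors of the admittances in their bundles.
\end{lemma}

In such a grid only the first entry of \eqref{eq_W} is nonzero, so we treat branch vectors as scalars. The proof is in Appendix~\ref{app_lift}. It places buses at lattice points $\zeta$ with angles $k^v\cdot\zeta$, so that a branch in direction $\omega$ sees the angle $\omega\cdot k^v$. With Gaussian admittances, Kirchhoff's current law nearly reduces to \eqref{eq_balance}. This is a discrete use of the classical fact that Ornstein--Uhlenbeck operators preserve linear functions.

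\subsection{The Lower Bound}\label{sec_guess}
\begin{proof}[Proof of the lower bound in \textbf{Theorem~\ref{thm_main}}]
\emph{The instance.} Lift the network of \textbf{Proposition~\ref{prop_switch}} with $U=D^{O(d)}$ and $U\ge D^d$. Let $r^a$ be the vector $r'$ for the state $k(a)$. The inputs are $x_{s,l}$, one for each input line, and $x_a$, one for each address. Let $r(x)$ be the vector equal to $\phi_0x_{s,l}$ on the bundle of input line $(s,l)$ and zero elsewhere, plus $\sum_ax_ar^a$. Define $M$ by $Mx=W^T\bC\,r(x)$, and let the base case have zero angles. By the triangle inequality,
\begin{equation}\label{eq_scale}
\sqrt\cE\le\phi_0\sqrt D+D^d/U=O(\sqrt D).
\end{equation}

Let $x(a)$ have $x_{s,l}=\chi_{a_s}(l)$, $x_a=1$, and $x_{a'}=0$ for $a'\ne a$. The lifted angles of $k(a)$ solve \eqref{eq_pf} exactly at $x(a)$. With $\gamma_e=1$ and angle limits $[-1,1]$, these inputs are secure, and the margin is $\cos1>1/2$ by \textbf{Remark~\ref{rem_margin}}. We draw $a$ uniformly and use noiseless meters.

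\emph{Guessing.} Suppose that each address has an independent uniform hidden sign, and that the snapshot at $a$ depends only on the sign of $a$. For each $a$, fix a probability distribution on some \emph{target} branches. Suppose the flow on target $e$ at $x(a)$ takes two values $2\Delta_e$ apart, according to the sign of $a$.

Let $m\le D^d/2$, and let $Z$ be the weighted fraction of pairs $(a,e)$ on which the learned model errs by at least $\Delta_e$. At least half of the addresses are unseen. For an unseen address, each such error has conditional probability at least $1/2$. Hence $\E Z\ge1/4$, and $\Pr[Z\ge1/8]\ge1/7$. So for some fixed choice of signs, $Z\ge1/8$ with probability greater than $0.1$.

\emph{Absolute loss.} Take $\sigma$ as the hidden signs. The topology does not depend on them. The targets are the branches of the output bundles, weighted by admittance, with $\Delta_e=c_e\sin t$. Their total admittance $c_*$ is at least $DC^{-d}/2$. If $Z\ge1/8$, the sum of $\E|h_e-f_e|$ over the targets is at least $c_*\sin t/8$. The Cauchy--Schwarz inequality gives $\cE\,\err_1^2\ge c_*\sin^2t/64$.

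\emph{Squared loss with $M$ known.} Fix $\sigma\equiv1$, which fixes $M$. Split each branch of admittance $c$ in the leaf bundles of $a$ into two parallel branches of admittances $c(2\pm\tau_a)/4$. The $\tau_a$ are the new hidden signs. The voltages and \eqref{eq_scale} are unchanged, and these branches carry no flow at other addresses. The targets for $a$ are the first branches of its pairs, weighted by $c$, with $\Delta_e=c\sin t/4$. If $Z\ge1/8$, then $\cE\,\err_2^2\ge DC^{-d}\sin^2t/256$.

\emph{Parameters.} By \eqref{eq_scale}, the error in both cases is at least $C_1^{-d}$ for a constant $C_1\ge3$. Take
\[
d=\Big\lfloor\frac{\log(1/\epsilon)}{2\log C_1}\Big\rfloor,
\]
and let $D$ be the largest power of two not exceeding $(\log n)^{1/5}$. Then $C_1^{-d}>\epsilon$, and $1\le d\le(\log n)^{1/6}$ when $\epsilon_0$ is small. The logarithm of the number of buses is
\[
O(d^3D^2\log D)=O\big((\log n)^{9/10}\log\log n\big).
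\]
For large $n$ there are thus at most $n$ buses and at most $n$ inputs. Every learner needs more than $D^d/2\ge(\log n)^{c_1\log(1/\epsilon)}$ snapshots.
\end{proof}

\section{The Value of Physical Knowledge}\label{sec_value}
\subsection{Kirchhoff's Laws and the Topology}
The margin alone does not give a polylogarithmic bound. To see this, keep the sine law and the margin, but let $W$ be an arbitrary matrix. Take $D$ unknowns $z_i$, $i\in\Gamma$, and $D$ unit lines with angles $z_i$. For each $j\in\Gamma$, add two lines with angle $D^{-1}\sum_i\chi_j(i)z_i$ and admittances $D(2\pm\tau_j)/4$. With $M=(2\sin t)I$, the input $\chi_a$ has solution $z=t\chi_a$, and $\cE\le4D\sin^2t$. Of the added pairs, only pair $a$ carries flow. The guessing argument of Section~\ref{sec_guess} shows that $\err_2\le1/23$ requires more than $D/2$ snapshots.

Thus the fact that $W$ comes from a graph reduces the need for data exponentially. The learner \eqref{eq_learner} obtains this reduction without being told the graph. By \textbf{Theorem~\ref{thm_main}}, supplying the graph, the form of the equations, and full voltage measurements can improve only the constant in the worst-case exponent.

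\subsection{Linearity and Localization}
For DC flows, the target is $c_e(\Pi r(x))_e$. It is linear, and $N_0(\Pi r)\le\Lambda\sqrt\cE$. \textbf{Lemma~\ref{lem_est}} with $L=0$ then gives $\err_2=O(\Lambda(\log(2p+2)/m)^{1/4})$, a fixed power of $m$. The decay of the exponent in \textbf{Theorem~\ref{thm_main}} is therefore caused by the AC nonlinearity.

For a particular AC grid, \eqref{eq_instance} gives an exponent of order $1/\log(2\Lambda)$ at fixed margin. When line data are available, $\Lambda$ is the norm of an explicit matrix. On any family of grids with bounded $\Lambda$ and fixed margin, $\log(2p+2)\,\epsilon^{-O(1)}$ snapshots suffice.

\subsection{Limits of the Result}
The averaging over branches cannot be removed. Take $d=\lfloor(\log n)^{1/6}\rfloor$ in the absolute-loss instance. After $\exp((\log n)^{1/6})$ snapshots, with probability above $0.1$, the mean error on some output branch is still at least one eighth of the magnitude of its flow.

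The scale $\cE$ reflects the whole input box and can be much larger than the typical flow variation. The hard grids have widely spread admittances and very long chains of lines, and they are shown to be secure only on the support of the input distribution. They limit what the margin can guarantee, but they do not resemble operating grids. Finally, the constants are too large for numerical certificates, and we have not shown that \eqref{eq_learner} can be solved efficiently.

\section{Conclusion}\label{sec_conclusion}
For grids with a fixed stability margin, we determined the worst-case number of snapshots needed to learn the AC branch flows to relative weighted error $\epsilon$. It is $(\log n)^{\Theta(\log(1/\epsilon))}$ for large $n$ and small $\epsilon\ge\exp(-(\log n)^{1/6})$. The upper bound follows from the localization of electrical flows, and the lower bound from the ability of large grids to imitate transformers. It remains open whether planarity gives a learning exponent independent of the grid size, and whether a polynomial-time learner attains the upper bound from the readings of each branch alone.

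\appendices
\section{Proofs for the Upper Bound}\label{app_upper}
\subsection{Proof of \textbf{Lemma~\ref{lem_est}}}
Fix the sample and real numbers $y^s$. For independent uniform signs $\sigma_s$, let
\[
R_L^2=\E_\sigma\sup_{h\in\cB_L}\Big|\sum_s\sigma_sy^sh(x^s)\Big|^2 .
\]
Hoeffding's inequality and a union bound give $R_0^2\le C\log(2p+2)\sum_s(y^s)^2$. The contraction principle~\cite[Theorem 4.12]{lt} states that applying $1$-Lipschitz maps fixing zero to the coordinates of a bounded set increases any $L^q$ norm, $q\ge1$, of its absolute Rademacher supremum by a factor of at most two. Apply it with the ReLU to the coordinates $|y^s|h(x^s)$. Closed absolutely convex hulls do not change the supremum, so $R_{L+1}\le3R_L$.

Write $\hat\E$ for the sample mean, and put
\[
S=\sup_{h\in\cB_L}|(\E-\hat\E)h^2|,\quad S_e=\sup_{h\in\cB_L}|(\E-\hat\E)y_eh| .
\]
Let $\lambda_0=3^L\sqrt{\log(2p+2)/m}$. Symmetrization gives $\E S_e^2\le C\lambda_0^2\E y_e^2$. Symmetrization and one more contraction give $\E S\le C\lambda_0$. By Markov's inequality, with probability at least $1-\delta$,
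\begin{equation}\label{eq_event}
S\le\lambda,\qquad\sum_eS_e^2/c_e\le\lambda^2\sum_e\E y_e^2/c_e .
\end{equation}

Let $G_e(h)=\E(h^2-2y_eh)=\E(h-f_e)^2-\E f_e^2$, and let $\hat G_e(h)=\hat\E(h^2-2y_eh)$. On the event \eqref{eq_event},
\begin{align*}
|G_e(h)-\hat G_e(h)|&\le\lambda\|h\|_L^2+2S_e\|h\|_L\\
&\le2\lambda\|h\|_L^2+S_e^2/\lambda .
\end{align*}
Since $\hat h_e$ minimizes $\hat G_e(h)+2\lambda\|h\|_L^2$, we obtain
\[
G_e(\hat h_e)\le G_e(h_e)+4\lambda\|h_e\|_L^2+2S_e^2/\lambda .
\]
Divide by $c_e\cE$, sum over $e$, and use \eqref{eq_event}.\hfill$\square$

\subsection{Proof of \textbf{Lemma~\ref{lem_branch}}}
Write $\Phi_e(\xi)=\gamma_e\varphi_e(\xi/\gamma_e)$, omitting the fourth argument. With $\alpha=\theta_i-\theta_j$ and $\beta=\nu_i-\nu_j$,
\begin{align*}
|V_i|^2-V_i\overline{V_j}&=e^{2\nu_j}\big(e^{2\beta}-e^{\beta+\ii\alpha}\big),\\
|V_i-V_j|^2&=e^{2\nu_j}\big(e^{\beta+\ii\alpha}-1\big)\big(e^{\beta-\ii\alpha}-1\big).
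\end{align*}
Let the arguments of $\varphi_e$ be complex, of modulus at most $4$. Then $|\alpha|,|\beta|\le5\gamma_e$ and $|\nu_j|\le5$. The first right side is $O(\gamma_e)$, also when $\ii$ is replaced by $-\ii$, and the second is $O(\gamma_e^2)$. So $\varphi_e$ is holomorphic and uniformly bounded there. By Cauchy's estimates, its derivatives of each order are bounded on $[-3,3]^3$ by absolute constants. This proves the bound on $D\Phi_e$.

Next let $\psi:\R\to\R$ be $1$-Lipschitz with $\psi(0)=0$, and let $\psi'$ have total variation $V$. Then $\psi(u)$ is an integral of the functions $\max(\pm u-b,0)$, $b\ge0$, against a signed measure of mass at most $2+V$. The function $\max(\pm h-b,0)$ vanishes if $b\ge\|h\|_L$. Otherwise its norm $\|\cdot\|_{L+1}$ is at most $2\|h\|_L$. Therefore
\begin{equation}\label{eq_comp}
\|\psi\circ h\|_{L+1}\le2(2+V)\|h\|_L .
\end{equation}
Clipping to an interval that contains zero has $V\le2$. This proves the claim for $\xi=\pi_ew$.

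For $\Phi_e$ we use Barron's Fourier argument~\cite{barron}. Multiply an entry of $\varphi_e$ by a fixed smooth cutoff that equals one on $[-1,1]^3$ and is supported in $(-3,3)^3$. Expand the product in a Fourier series. Since $\varphi_e(0)=0$, on $[-1,1]^3$ the entry equals
\[
\sum_{k\in\mathbb Z^3\setminus\{0\}}a_k\big(\cos(k\cdot u+\vartheta_k)-\cos\vartheta_k\big),
\]
with $\sum_k|a_k|\|k\|_1^2=O(1)$. The entry of $\Phi_e(\xi)$ is thus $\sum_ka_k\psi_k(k\cdot\xi)$, where $\psi_k(u)=\gamma_e(\cos(u/\gamma_e+\vartheta_k)-\cos\vartheta_k)$. Only the range $|u|\le\gamma_e\|k\|_1$ is used. Extended linearly outside this range, $\psi_k$ has $V\le2\|k\|_1$. Apply \eqref{eq_comp} and sum over $k$.\hfill$\square$

\section{Proof of \textbf{Proposition~\ref{prop_switch}}}\label{app_switch}
We specify the states first and then choose admittances that balance them exactly. Let $Q$ be a large constant multiple of $64$, and put $t'=3t/64$.

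\subsection{Registers and States}
The tree has a root $o$ and the nodes $v\in\Gamma^\ell$ for $0\le\ell\le d$. The only child of $o$ is the empty word $\varnothing$. For $\ell<d$, the children of $v$ are the words $vj$ with $j\in\Gamma$.

A \emph{register} is a block of $D$ indices labeled by $\Gamma$. Node $v\in\Gamma^\ell$ owns
\begin{itemize}
\item forward registers $F_{v,s}$ of \emph{level} $\ell+s$, for $\ell<s\le d+1$;
\item a return register $R_v$ of level $3d+2-\ell$.
\end{itemize}
The set $I_v$ consists of the registers owned by the children of $v$ and by the children of the ancestors of $v$. Thus $|I_v|\le(d+2)^2D^2$.

For a register owned by $v$, its entries in $k^{v^-}$ form its \emph{upper end}, and its entries in $k^v$ form its \emph{lower end}. A forward register \emph{sends} at its upper end and \emph{receives} at its lower end. A return register does the opposite. A register of level $h$ has amplitude $A=tQ^{-h}$. The \emph{reading} of an entry is its value times $Q^h$ at a receiving end, and its value times $Q^h/64$ at a sending end. Both multipliers are integers.

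In the state $k(a)$, a register is zero unless its owner $v$ is a prefix of $a$. In that case $F_{v,s}$ has the \emph{word} $\chi_{a_s}$, and $R_v$ has the constant word $\sigma_a$. The sending end equals $3A$ times the word, and the receiving end equals $A$ times the word. At every other node that contains it, the register has the same value as at the parent of that node. Nonzero readings are therefore $\pm t$ at receiving ends and $\pm t'$ at sending ends.

We call the gradient of a part of $H$ its \emph{force}. The quadratic part has force $2k^{\rm up}-k^{\rm low}$ on an upper end, $k^{\rm low}-k^{\rm up}$ on a lower end, and zero on all other coordinates. For a nonzero register, this is $5A$ or $2A$ times the word at the sending end. It is $-2A$ or $-A$ times the word at the receiving end.

\subsection{Gates}
A \emph{switch} at $v\in\Gamma^\ell$, $\ell<d$, uses three kinds of readings. The control $X$ is read at the lower end of $F_{v,\ell+1}$. The trunk $Y$ is read at the lower end of another register of $v$. For $j\in\Gamma$, $Y_j$ is read at the upper end of the corresponding register of $vj$. There is one forward switch for each $s\ge\ell+2$, joining $F_{v,s}$ to the $F_{vj,s}$. There is also one return switch, joining the $R_{vj}$ to $R_v$.

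For $(i,i',l)\in\Gamma^3$, put
\begin{gather*}
\alpha_1=X(i),\qquad\alpha_2=X(i'),\qquad\alpha_3=Y(l),\\
\alpha_4=\sum_j\chi_j(i+i')Y_j(l).
\end{gather*}
For each of the eight $u\in\{\pm1\}^4$ with $u_1u_2u_3u_4=1$, the switch has a line with angle $\sum_ru_r\alpha_r$ and admittance $c/(8D^2)$. Its turns vector is integral and nonzero. The energy of the switch is
\begin{equation}\label{eq_switch}
-\frac c{D^2}\sum_{i,i',l}\Big[\prod_{r=1}^4\cos\alpha_r+\prod_{r=1}^4\sin\alpha_r\Big].
\end{equation}

If $v$ is not a prefix of $a$, all these angles vanish and the switch has no force. Otherwise let $j^*=a_{\ell+1}$, and let $y$ be the word of the trunk. Only $Y_{j^*}$ is nonzero among the $Y_j$. The signs of $\alpha_1,\dots,\alpha_4$ are
\[
\chi_{j^*}(i),\quad\chi_{j^*}(i'),\quad y(l),\quad\chi_{j^*}(i+i')y(l),
\]
and their product is one. The derivative of minus the bracket in \eqref{eq_switch} with respect to $\alpha_r$ is therefore $\mathrm{sign}(\alpha_r)\beta_r$, where
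\[
\beta_r=\sin|\alpha_r|\prod_{r'\ne r}\cos|\alpha_{r'}|-\cos|\alpha_r|\prod_{r'\ne r}\sin|\alpha_{r'}| .
\]
Exactly one of the four readings is at a sending end and has modulus $t'$. The others have modulus $t$. For the sending end,
\[
\beta_r=\sin t'\cos^3t-\cos t'\sin^3t<-0.004 .
\]

Now sum over $(i,i',l)$. The gradients of \eqref{eq_switch} with respect to the readings $X$, $Y$, and $Y_{j^*}$ are $c(\beta_1+\beta_2)\chi_{j^*}$, $c\beta_3y$, and $c\beta_4y$. For $j\ne j^*$, the gradient with respect to $Y_j$ is zero, because $\sum_{i,i'}\chi_j(i+i')\chi_{j^*}(i+i')=0$. None of these coefficients depends on $D$.

At a leaf $v\in\Gamma^d$ we place a \emph{sign gate}. For each $l$, let $\alpha$ and $\alpha'$ be the readings of entry $l$ at the lower ends of $F_{v,d+1}$ and $R_v$. Add two lines with angles $\alpha\mp\alpha'$ and admittances $c(2\pm\sigma_v)/4$. Their energy is
\[
-c\big[\cos\alpha\cos\alpha'+\tfrac12\sigma_v\sin\alpha\sin\alpha'\big].
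\]
If $a\ne v$, both angles vanish. If $a=v$, then $\alpha=t$ and $\alpha'=\sigma_vt'$. The derivative in $\alpha$ is then $c$ times a constant that does not depend on $\sigma_v$. The derivative in $\alpha'$ is $c\sigma_v(\cos t\sin t'-\frac12\sin t\cos t')$, and the factor in parentheses is negative.

In summary, the gradient of each active gate at its sending end is $c$ times a negative constant times the word. At each of its receiving ends it is $O(c)$ times the word. Its gradient at zero registers vanishes.

\subsection{Balance}
\emph{Sending ends.} Each sending end, except those of the $F_{\varnothing,s}$, belongs to exactly one gate. Choose the parameter $c$ of that gate so that its force cancels the quadratic force. If the register has level $h$ and amplitude $A$, this gives $0<c=O(A/Q^h)=O(A^2)$.

\emph{Receiving ends.} Consider a nonzero receiving end of level $h$ and amplitude $A$. The gates that use it have sending ends of distinct levels greater than $h$. This needs checking only for a control, which has level $2\ell+1$. Its gates send at the levels $2\ell+3,\dots,\ell+d+2$ and $3d+2-\ell$, which are distinct because $\ell<d$. The total force of the gates is thus the word times a number of modulus
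\[
O\Big(Q^h\sum_{h'>h}Q^{-2h'}\Big)=O(A/Q^2).
\]
Fix $Q$ so that this is at most $A/2$. Including the quadratic part, the force is the word times a number in $[-3A,-A/2]$. For each entry, add a \emph{load line} whose angle is the reading of that entry. With admittance $c$, these lines have force $cQ^h\sin t$ times the word. So a value of $c$ between $A^2$ and $O(A^2)$ makes the total force zero.

The parameters $c$ chosen so far depend only on the depth and the type of the register. We use the same values at all nodes of a given depth, so one network serves all addresses. The leaf lines of $a$ are the load lines of $F_{a,d+1}$. The output lines are the load lines of $R_\varnothing$. Their admittances are at least $t^2Q^{-6d-4}$.

\emph{Inputs.} For entry $l$ at the upper end of $F_{\varnothing,s}$, which has level $s$, add an input line of admittance $A^2$ whose angle is $Q^s$ times that entry. This angle is $3t\chi_{a_s}(l)$. Then \eqref{eq_balance} holds with the drive $\phi_0\chi_{a_s}(l)$, where $\phi_0=\sin3t+5/t$. The input admittances sum to at most $D$.

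Every coordinate is now balanced. All angles have modulus at most $3t+t'<1$. There are $O(D^d)$ nodes with $O(dD^3)$ lines each, and $\|\omega\|_1\le(D+3)Q^{3d+2}$. Admittances, drives, and entries of the states are $O(1)$. So the size is at most $D^{Cd}$ and the states are admissible. Only the sign gates have admittances that depend on $\sigma$, and the gate at $v$ carries no flow unless $a=v$. This proves the remaining claims.\hfill$\square$

\section{Proof of \textbf{Lemma~\ref{lem_lift}}}\label{app_lift}
\subsection{The Grid}
Let $\Omega_v=\{-U^5,\dots,U^5\}^{I_v}$. Let $\rho_v$ be the probability distribution on $\Omega_v$ proportional to $\exp(-|\zeta|^2/(2U^8))$. Its coordinates are independent with mean zero, and its marginal on $I_{v^-}$ is $\rho_{v^-}$.

Create a slack bus and a bus $(v,\zeta)$ for each node $v$ and each $\zeta\in\Omega_v$. Add two kinds of connections.
\begin{itemize}
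\item For each line $(c,\omega)$ at $v$, add a branch of admittance $c\rho_v(\zeta)$ from $(v,\zeta+\omega)$ to $(v,\zeta)$ whenever both buses exist. These branches form its bundle.
\item Join $(v,\zeta)$ to $(v^-,\zeta|_{I_{v^-}})$, or to the slack bus if $v$ is the root, by a chain of $U^{10}$ branches. Each has admittance $U^2\rho_v(\zeta)$, so the chain has series admittance $U^{-8}\rho_v(\zeta)$.
\end{itemize}
The grid is connected and has $U^{O(\max_v|I_v|)}$ buses.

Call $\zeta$ \emph{outer} if $\|\zeta\|_\infty>U^5-B$. The outer points have probability at most $2B^2e^{-U^2/8}$. At every other point, both $\zeta+\omega$ and $\zeta-\omega$ lie in $\Omega_v$. Each bundle therefore has total admittance in $[c/2,c]$.

Given an admissible state, assign the angle $k^v\cdot\zeta$ to bus $(v,\zeta)$ and zero to the slack bus. Interpolate linearly along the chains. The bundles have the required angles. The total angle across a chain is $\Theta=(k^v-k^{v^-})\cdot\zeta$, and $|\Theta|\le2BU^5$. So each branch of a chain has an angle in $[-1,1]$, and the interior buses of the chain have zero injection. The flow in the chain is
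\begin{equation}\label{eq_chain}
U^2\rho_v(\zeta)\sin\frac{\Theta}{U^{10}}=\rho_v(\zeta)\Big[\frac\Theta{U^8}+O(B^3U^{-13})\Big].
\end{equation}

\subsection{The Injections}
Subtract $W^T\bC\phi$ from the bus injections, and write the remainder at $(v,\zeta)$ as $\rho_v(\zeta)\varepsilon_v(\zeta)$. We show that $\varepsilon_v$ is small.

Use \eqref{eq_chain} for the chain above $(v,\zeta)$ and for those below it. The additional coordinates of each child $v'$ have mean zero. So the chains contribute to $\varepsilon_v(\zeta)$ the amount
\[
U^{-8}\Big[k^v-k^{v^-}+\sum_{v'}\big(k^v-k^{v'}|_{I_v}\big)\Big]\cdot\zeta+O(B^4U^{-13}).
\]
If $\zeta$ is not outer, the bundle of $(c,\omega)$ contributes
\[
c\big(\sin(\omega\cdot k^v)-\phi\big)\Big(\frac{\rho_v(\zeta-\omega)}{\rho_v(\zeta)}-1\Big).
\]
Since $|\omega\cdot\zeta|\le BU^5$, the last factor is
\[
\exp\Big(\frac{\omega\cdot\zeta}{U^8}-\frac{|\omega|^2}{2U^8}\Big)-1=\frac{\omega\cdot\zeta}{U^8}+O(B^2U^{-6}).
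\]
By \eqref{eq_balance}, the displayed terms that are linear in $\zeta$ sum to zero. Thus $|\varepsilon_v|\le B^{O(1)}U^{-6}$ away from the outer points. At the outer points, $|\varepsilon_v|\le B^{O(1)}$. Hence
\[
\|\varepsilon_v\|_{L^2(\rho_v)}\le B^{O(1)}U^{-6}.
\]

Finally, send the remainder at each bus $(v,\zeta)$ up the chains to the slack bus. Let $r'$ be the resulting flow on each branch divided by its admittance. Then $W^T\bC r'$ is the remainder. Fix $v$, and let $u$ be $v$ or one of its ancestors. The chain above $(u,\zeta)$ carries $\rho_u(\zeta)\,\E[\varepsilon_v\mid\zeta]$ on behalf of $v$. On the chains above $u$, this part of $r'$ has squared norm
\[
U^8\sum_\zeta\rho_u(\zeta)\,\E[\varepsilon_v\mid\zeta]^2\le U^8\|\varepsilon_v\|_{L^2(\rho_v)}^2 .
\]
There are at most $B^2$ pairs $(u,v)$. So $\|r'\|_c\le B^{O(1)}U^{-2}$, which is at most $1/U$ when $U\ge B^C$ with $C$ large.\hfill$\square$

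\begin{thebibliography}{19}
\bibitem{liu2018}
Y.~Liu, N.~Zhang, Y.~Wang, J.~Yang, and C.~Kang, ``Data-driven power flow linearization: A regression approach,'' \emph{IEEE Transactions on Smart Grid}, 2018.

\bibitem{conrad}
T.~Conrad, C.~Kim, J.~J\"ager, A.~Maier, and S.~Bayer, ``Impact of training dataset size for ML load flow surrogates,'' arXiv:2602.19667, 2026.

\bibitem{source}
Y.~Liu, B.~Xu, A.~Botterud, N.~Zhang, and C.~Kang, ``Bounding regression errors in data-driven power grid steady-state models,'' arXiv:1910.13613, 2019.

\bibitem{liu2026}
X.~Liu, X.~He, and Y.~Chen, ``Scaling laws of machine learning for optimal power flow,'' arXiv:2601.02706, 2026.

\bibitem{li2026}
Y.~Li, E.~Dey, S.~Fenu, M.~Lupo Pasini, T.~Kuruganti, and K.~Kim, ``Scaling laws for physics-aware ACOPF surrogate learning,'' arXiv:2609.16282, 2026.

\bibitem{pan}
X.~Pan, M.~Chen, T.~Zhao, and S.~H. Low, ``DeepOPF: A feasibility-optimized deep neural network approach for AC optimal power flow problems,'' arXiv:2007.01002, 2020.

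\bibitem{chevalier}
S.~Chevalier and S.~Chatzivasileiadis, ``Global performance guarantees for neural network models of AC power flow,'' arXiv:2211.07125, 2022.

\bibitem{rin}
N.~Rin, I.~Shames, I.~Petersen, and E.~Ratnam, ``Data requirements for electric grid topology and admittance estimation,'' arXiv:2605.00404, 2026.

\bibitem{fung}
S.~Wu Fung and B.~Berkels, ``A generalization bound for a family of implicit networks,'' arXiv:2410.07427, 2024.

\bibitem{dvijotham}
K.~Dvijotham, S.~Low, and M.~Chertkov, ``Solving the power flow equations: A monotone operator approach,'' preprint, 2015.

\bibitem{chenlulu}
Z.~Chen, J.~Lu, and Y.~Lu, ``On the representation of solutions to elliptic PDEs in Barron spaces,'' in \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{marwah}
T.~Marwah, Z.~C. Lipton, J.~Lu, and A.~Risteski, ``Neural network approximations of PDEs beyond linearity: A representational perspective,'' in \emph{International Conference on Machine Learning}, 2023.

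\bibitem{bartlett}
P.~L. Bartlett and S.~Mendelson, ``Rademacher and Gaussian complexities: Risk bounds and structural results,'' \emph{Journal of Machine Learning Research}, vol.~3, pp. 463--482, 2002.

\bibitem{neyshabur}
B.~Neyshabur, R.~Tomioka, and N.~Srebro, ``Norm-based capacity control in neural networks,'' in \emph{Conference on Learning Theory}, 2015.

\bibitem{srs}
A.~Schild, S.~Rao, and N.~Srivastava, ``Localization of electrical flows,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2018, arXiv:1708.01632.

\bibitem{bv}
E.~Bernstein and U.~Vazirani, ``Quantum complexity theory,'' \emph{SIAM Journal on Computing}, vol.~26, no.~5, pp. 1411--1473, 1997.

\bibitem{gns}
O.~Gurel-Gurevich, A.~Nachmias, and S.~Sachdeva, ``A tight bound on localization of electrical flows,'' preprint, 2026.

\bibitem{lt}
M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

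\bibitem{barron}
A.~R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Transactions on Information Theory}, vol.~39, no.~3, pp. 930--945, 1993.
\end{thebibliography}

\end{document}
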